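# Non-Homogeneous Poisson Process Intensity Approximation using Measure Transport: The Sharp Uniform Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity function of a non-homogeneous Poisson process can be modeled by pulling back a Gaussian density through a stack of neural autoregressive flows. Ng and Zammit-Mangion showed that this model approximates, uniformly on compact sets, any positive process density with $d+1$ integrable derivatives on $\mathbb R^d$. We determine the rate. Under the same smoothness assumption, the worst-case error of a model with $P$ parameters is of exact order $P^{-2}$ in every dimension, with no logarithmic factor. A single triangular map with sigmoid conditional networks attains this rate, even when the density has zeros. No stack does better, whatever its depth, its conditional networks, or the magnitude of its weights. The lower bound comes from an inequality showing that composition can add, but cannot multiply, the numbers of deep valleys that the individual maps produce.

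**Keywords:** Poisson Point Process, Measure Transport, Neural Autoregressive Flow, Approximation Rate.

## 1. Introduction

A non-homogeneous Poisson process is determined by its intensity function $\lambda$. An integrable intensity is the product of the expected number of events and a probability density $\tilde\lambda$, called the process density. Ng and Zammit-Mangion (2020) model $\tilde\lambda$ by transporting it to a Gaussian density with a composition of the neural autoregressive flows of Huang et al. (2018). Their main result, Theorem 3.1 of that paper, concerns a positive continuous $\tilde\lambda$ whose weak derivatives up to order $d+1$ are integrable. It states that $\tilde\lambda$ is a limit of model densities, uniformly on compact sets. It does not say how large the model must be, or how much is gained by composing maps.

Other universality theorems for these flows are also qualitative (Huang et al., 2018; Teshima et al., 2020; Ishikawa et al., 2023). Rates are known for other transport models, including triangular maps between analytic densities (Zech and Marzouk, 2022), wavelet-based triangular maps (Wang and Marzouk, 2022), and neural differential equations (Marzouk et al., 2025). These results assume that the densities are bounded away from zero. Depth lower bounds for flows have been obtained for other layer types, or under restrictions on the weights (Kong and Chaudhuri, 2020; Koehler et al., 2021).

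More is known when a network represents a function directly, with no transport map. Siegel (2023) found the optimal rates for deep ReLU networks on Sobolev classes, and Yara and Terada (2026) analyzed ReLU estimators of Poisson intensities that may vanish. This theory does not settle the present problem. Its constructions use signed combinations, whereas a flow needs positive mixture weights. Its sharp lower bounds use the Vapnik–Chervonenkis dimension, for which the general bound for sigmoid networks is of order $P^4$ (Karpinski and Macintyre, 1997), too large for our purpose.

Here we prove matching upper and lower bounds of order $P^{-2}$ under the smoothness assumption of Ng and Zammit-Mangion. The upper bound needs only one map and does not need positivity. The lower bound covers all stacks, with unrestricted weights. As a by-product, the qualitative theorem holds for every continuous process density.

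Section 2 defines the model and its size. Section 3 states the results and outlines the main proof. Section 4 gives two illustrations, and Section 5 discusses what remains open. Complete proofs are in Appendix A.

## 2. Transportation of Probability Measure

We describe a single map in Section 2.1, and compositions of maps in Section 2.2.

### 2.1. Parameterization of Increasing Triangular Maps

Let $\sigma(u)=1/(1+e^{-u})$, let $\eta$ be the standard Gaussian density on $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function. A *flow* is a triangular map $T$ whose $k$th component is $S(x^{(k)};\theta_k(x^{(1)},\dots,x^{(k-1)}))$, where

$$
S(t;\theta)=\sigma^{-1}\Big(\sum_{i=1}^M w_i\,\sigma(a_it+b_i)\Big),\qquad w_i=\frac{e^{\alpha_i}}{\sum_j e^{\alpha_j}},\qquad \theta=(\alpha_i,\log a_i,b_i)_{i\le M}. \tag{1}
$$

The number $M$ may depend on $k$. The associated density is $p_T=\eta(T)\det\nabla T$. The determinant is the product of the diagonal partial derivatives, so $p_T$ involves the values of the *conditional networks* $\theta_k$, but not their derivatives.

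Unless stated otherwise, each $\theta_k$ is a feedforward sigmoid network on a directed acyclic graph, so that connections may skip layers. A hidden unit applies $\sigma$ to an affine function of its predecessors, and an output unit is an affine function of its predecessors. The *size* of the network is its number of parameters, one for each edge and one for each non-input unit. The network $\theta_1$ has no inputs and consists of $3M$ constants.

### 2.2. Composition of Increasing Triangular Maps

A *stack* is a composition $T=T_N\circ\cdots\circ T_1$ of flows, all with the same coordinate order, as in Ng and Zammit-Mangion (2020). Its density $p_T$ is defined as above. Its size $P(T)$ is the sum of the sizes of all its conditional networks.

We also write $\mathcal M(T)=M_1+\dots+M_N$, where $M_j$ is the value of $M$ in the last component of $T_j$. Clearly $\mathcal M(T)\le P(T)$.

## 3. Intensity Approximation via Measure Transport

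The expected number of events is a single free parameter, so it is enough to approximate the process density. We write $x=(z,t)$, with $z\in\mathbb R^{d-1}$ and $t\in\mathbb R$.

### 3.1. Valleys of a Composition

A density has a deep valley on an interval if its average there is much smaller than its values at the two ends. Our first result limits the number of such valleys.

**Proposition 3.1.** *Let $T$ be a stack whose conditional networks are arbitrary functions. Fix $z$ and put $g(t)=p_T(z,t)$. For any finite family of intervals $[s_k,t_k]$ with disjoint nonempty interiors,*

$$
\sum_k\left(1-\frac{\int_{s_k}^{t_k}g(u)\,du}{(t_k-s_k)\sqrt{g(s_k)g(t_k)}}\right)_+\le 4\,\mathcal M(T). \tag{2}
$$

The proof, in Appendix A.1, uses cross-ratio distortion, a tool from one-dimensional dynamics (de Melo and van Strien, 1993). The main step is a bound for the map (1) that is uniform in all its parameters.

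### 3.2. Universal Approximation at the Optimal Rate

Let $Q=[0,1]^d$, write $\|\cdot\|_Q$ for the sup norm on $Q$, and put $\|f\|_{W^{k,1}}=\sum_{|\alpha|\le k}\|\partial^\alpha f\|_{L^1}$. Let $\mathcal F_d(L,\kappa)$ be the set of continuous functions $f\ge0$ on $Q$ with

$$
\|f\|_{W^{d+1,1}(Q)}\le L,\qquad \int_Q f\le 1-\kappa .
$$

A process density satisfies the second condition for some $\kappa>0$ whenever it is not concentrated on $Q$. This is the case if it is positive on an open set containing $Q$. Other compact boxes are handled by rescaling the coordinates.

**Theorem 3.1.** *Let $d\ge1$, $L>1$ and $0<\kappa<1$. There are constants $c,C>0$, depending only on $d,L,\kappa$, with the following properties.*

*(a) For every $f\in\mathcal F_d(L,\kappa)$ and every integer $P\ge3d$, there is a single flow $T$ with $P(T)\le P$ and $\|p_T-f\|_Q\le CP^{-2}$.*

*(b) For every integer $m\ge1$, there is a smooth, strictly positive process density $\tilde\lambda$ on $\mathbb R^d$, with $\|\tilde\lambda\|_{W^{d+1,1}(\mathbb R^d)}\le L$ and $\int_Q\tilde\lambda\le1-\kappa$, such that $\|p_T-\tilde\lambda\|_Q\ge cm^{-2}$ for every stack $T$ with $\mathcal M(T)\le m$. Here the conditional networks may be arbitrary functions.*

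*In particular, for $P\ge 3d$,*

$$
cP^{-2}\le\sup_{f\in\mathcal F_d(L,\kappa)}\ \inf_{P(T)\le P}\|p_T-f\|_Q\le CP^{-2},
$$

*whether the infimum is taken over single flows or over all stacks.*

Without a rate, neither smoothness nor positivity is needed.

**Corollary 3.1.** *Let $\tilde\lambda$ be a continuous process density on an open set $\mathcal X\subseteq\mathbb R^d$. Take the conditional networks from any class that approximates continuous maps uniformly on compact sets. Then there are single flows $T_i$ such that $p_{T_i}\to\tilde\lambda$ uniformly on compact subsets of $\mathcal X$, and in $L^1(\mathcal X)$.*

The proofs are in Appendices A.2–A.4. The main steps are as follows.

*Sketch of proof of Theorem 3.1*

1. The class contains densities with $K$ bumps of height of order $K^{-2}$ along one line. Proposition 3.1 then gives (b).
2. For (a), a flow of bounded size dominates the marginal density of $z$. This reduces the problem to approximating a function $h(z,t)\ge0$ by a logistic mixture in $t$.
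3. One set of $O(K)$ hat functions in $t$ approximates $h(z,\cdot)$ to order $K^{-2}$ for all $z$ at once. For each $z$ the coefficients are described by $O(K)$ bits, and all these bits can be retrieved with $O(K)$ operations.
4. Mass is moved between scales so that the coefficients become nonnegative and most of them remain small. Each hat can then be replaced by a positive logistic mixture, with a bounded number of terms on average.
5. A sigmoid network of size $O(K)$ carries out the whole computation.

## 4. Illustrations

**An oscillating intensity.** Consider $\lambda(t)=500+300\sin(\omega t)$, which for $\omega=10$ is a test function of Ng and Zammit-Mangion (2020). Suppose that a positive multiple of $p_T$ is within $50$ of $\lambda$ over $n$ consecutive peak-to-peak intervals. On each interval the ratio in (2) is at most $550/750$. Hence $\mathcal M(T)\ge n/15$. A stack of $N$ maps of width $M$ therefore needs $NM\ge n/15$, even though the target is periodic.

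**Other approximation schemes.** On a ball of $W^{d+1,1}(Q)$, adaptive piecewise polynomials with $P$ pieces have uniform error of order $P^{-1-1/d}$ (Birman and Solomyak, 1967). Unconstrained deep ReLU networks attain $P^{-2-2/d}$ (Siegel, 2023, Theorem 1). For $d\ge2$, the flow rate $P^{-2}$ lies strictly between the two. Thus the form (1), which provides normalization and direct simulation, costs $2/d$ in the exponent relative to ReLU networks.

## 5. Conclusion

Under the smoothness assumption of Ng and Zammit-Mangion, the optimal uniform error of the measure transport model is of order $P^{-2}$ in every dimension. Composition can improve the worst-case error by at most a constant factor.

The theorem concerns approximation, and says nothing about training. Like other constructions based on bit extraction, ours uses deep conditional networks with very large, precisely chosen weights. We have not tracked how the constants depend on $d$ and $\kappa$. The densities in the lower bound have minima that tend to zero as $m$ grows, so the optimal rate under a fixed positive lower bound remains open. So does the rate for stacks that permute the coordinates between maps.

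## Appendix A: Proof of Results

### A.1. Proof of Proposition 3.1

For $G\in C^1(\mathbb R)$ with $G'>0$, define

$$
\mathcal R(G;[s,t])=\frac{G(t)-G(s)}{(t-s)\sqrt{G'(s)G'(t)}},\qquad \mathcal V(G)=\sup\sum_k\big(1-\mathcal R(G;J_k)\big)_+ .
$$

The supremum is over finite families of compact intervals with disjoint nonempty interiors. The chain rule gives $\mathcal R(G_2\circ G_1;J)=\mathcal R(G_2;G_1(J))\,\mathcal R(G_1;J)$. Increasing maps preserve disjointness of interiors, and $(1-rr')_+\le(1-r)_++(1-r')_+$ for $r,r'>0$. Therefore

$$
\mathcal V(G_2\circ G_1)\le\mathcal V(G_1)+\mathcal V(G_2). \tag{3}
$$

Jensen's inequality gives $\int_0^1A^{1-\vartheta}B^\vartheta d\vartheta\ge\sqrt{AB}$ for $A,B>0$. Hence, for $r\ge 0$,

$$
G'((1-\vartheta)s+\vartheta t)\ge r\,G'(s)^{1-\vartheta}G'(t)^\vartheta\ \text{ for all }\vartheta\in[0,1]\quad\Longrightarrow\quad\mathcal R(G;[s,t])\ge r. \tag{4}
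$$

In particular $\mathcal V(\Phi)=0$, because $\Phi'$ is log-concave.

**Lemma A.1.** *Every map $S$ of the form (1) satisfies $\mathcal V(S)\le4M-2$.*

*Proof.* Put $\sigma_i(u)=\sigma(a_iu+b_i)$, $F=\sum w_i\sigma_i$ and $\pi_i=w_i\sigma_i'/F'$, so that $S'=F'/(F(1-F))$. For $J=[s,t]$ let

$$
\delta(J)=1-\sum_i\min\{\pi_i(s),\pi_i(t)\},\qquad\Delta(J)=\max_i\{\sigma_i(t)-\sigma_i(s)\}<1.
$$

Let $u=(1-\vartheta)s+\vartheta t$. Each $\sigma_i'$ is log-concave, so

$$
F'(u)\ge F'(s)^{1-\vartheta}F'(t)^\vartheta\sum_i\pi_i(s)^{1-\vartheta}\pi_i(t)^\vartheta\ge(1-\delta(J))F'(s)^{1-\vartheta}F'(t)^\vartheta .
$$

Next put $p=\sigma_i(s)$ and $q=\sigma_i(t)$. Since the logit of $\sigma_i$ is affine,

$$
\sigma_i(u)=\frac{p^{1-\vartheta}q^\vartheta}{Z},\qquad1-\sigma_i(u)=\frac{(1-p)^{1-\vartheta}(1-q)^\vartheta}{Z},
$$

where $Z$ is the sum of the two numerators. We have $Z\ge p+1-q\ge1-\Delta(J)$. Hölder's inequality now gives $F(u)\le F(s)^{1-\vartheta}F(t)^\vartheta/(1-\Delta(J))$, and the same bound holds for $1-F=\sum w_i(1-\sigma_i)$. By (4),

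$$
\mathcal R(S;J)\ge(1-\delta(J))(1-\Delta(J))^2\ge1-\delta(J)-2\Delta(J).
$$

Each $\sigma_i$ has total increment one, so $\sum_k\Delta(J_k)\le M$. It remains to show that $\sum_k\delta(J_k)\le2M-2$.

We use the Gumbel-max coupling. Let $\zeta_1,\dots,\zeta_M$ be independent standard exponential variables, and let $\iota(u)$ be the index that maximizes $w_i\sigma_i'(u)/\zeta_i$. For fixed $u$ it is almost surely unique, and it has law $(\pi_i(u))_i$. Hence $\delta([s,t])\le\Pr\{\iota(s)\ne\iota(t)\}$.

Almost surely, no two of these $M$ functions of $u$ are identical. Two of them agree exactly where

$$
\cosh\{(a_iu+b_i)/2\}-r\cosh\{(a_ju+b_j)/2\}=0,
$$

for some $r>0$. Ordered by exponent, the coefficients of this exponential sum have at most two sign changes. By Descartes' rule of signs for exponential sums, it has at most two real zeros.

The sequence of successive maximizers therefore has no subsequence $i,j,i,j$ with $i\ne j$. A sequence on $M$ symbols with this property, and with distinct neighboring terms, has length at most $2M-1$. This is the Davenport–Schinzel bound of order two (Sharir and Agarwal, 1995). Thus $\iota$ changes at most $2M-2$ times, and taking expectations proves the claim. ∎

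For fixed $z$, the first $d-1$ coordinates of every partial composition in the stack are fixed. The last component of $T(z,\cdot)$ is therefore $G=S_N\circ\dots\circ S_1$, where $S_j$ has the form (1) with $M_j$ terms. The function $g$ is a constant multiple of $(\Phi\circ G)'$. So the left side of (2) is at most $\mathcal V(\Phi\circ G)$, which is at most $4\mathcal M(T)$ by (3) and Lemma A.1. ∎

### A.2. Proof of Theorem 3.1(b)

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in the ball of radius $1/8$ about the origin, with $\psi(0)=1$. Choose $\gamma>0$ so that $2\gamma\|\psi\|_{W^{d+1,1}}\le\frac12\min\{L-1,1-\kappa\}$. Fix $z_0\in[0,1]^{d-1}$, put $K=8m$ and $A=\gamma K^{-2}$, and let

$$
b(x)=A\sum_{k=0}^K\psi\big(K(x-(z_0,k/K))\big).
$$

By scaling, $\|b\|_{W^{d+1,1}(\mathbb R^d)}\le A(K+1)K\|\psi\|_{W^{d+1,1}}\le\frac12\min\{L-1,1-\kappa\}$.

Let $\phi$ be a Gaussian density with variance so large that $\|\phi\|_{W^{d+1,1}(\mathbb R^d)}\le(L+1)/2$ and $\sup\phi\le\min\{A/16,(1-\kappa)/2\}$. Then $\tilde\lambda=b+(1-\int b)\phi$ is a smooth positive density that satisfies both required bounds.

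Suppose that $\mathcal M(T)\le m$ and $\|p_T-\tilde\lambda\|_Q\le A/16$. Then $\|p_T-b\|_Q\le A/8$. The function $p_T(z_0,\cdot)$ is at least $7A/8$ at each point $k/K$, while its average over each $[k/K,(k+1)/K]$ is at most $A/4+A/8$. Proposition 3.1 gives $4K/7\le4m$, which is false. The error therefore exceeds $A/16=\gamma/(1024m^2)$. ∎

### A.3. Proof of Theorem 3.1(a)

All constants, including those in $O(\cdot)$, depend only on $d,L,\kappa$. We let $K$ be an integer larger than such a constant, and put

$$
\epsilon=K^{-2},\qquad\ell=\log K,\qquad D=d-1,\qquad Q'=[0,1]^D.
$$

We construct a flow of size $O(K)$ with error $O(\epsilon)$. This suffices, since the identity map, which has size $3d$, covers bounded values of $P$.

We use two standard facts (Adams and Fournier, 2003; Brenner and Scott, 2008). First, $W^{k,1}([0,1]^n)$ embeds in $L^{n/(n-k)}$ for $0\le k\le n$, and $\sup|g|\le\|g\|_{W^{n,1}}$. In particular, bounded subsets of $W^{d+1,1}(Q)$ are uniformly bounded and uniformly Lipschitz. Second, on a cube $J\subset\mathbb R^D$ of side $r$, the Bramble–Hilbert lemma gives

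$$
\inf_{\deg\pi<k}\ \sup_J|g-\pi|\le Cr^{k-D}\int_J|\nabla^kg|,\qquad k=D,\ D+1. \tag{5}
$$

#### Reduction to the last coordinate

We argue by induction on $d$. After a slight dilation and mollification, which replaces $(L,\kappa)$ by $(2L,\kappa/2)$ and changes $f$ by at most $\epsilon$, we may assume that $f$ is smooth.

For $d\ge2$, put $\bar f(z)=\int_0^1f(z,t)\,dt$. Then $\bar f+\kappa/2$ belongs to $\mathcal F_{d-1}(L+1,\kappa/2)$. By the Arzelà–Ascoli theorem, this class contains a finite $\kappa/8$-net. Apply the induction hypothesis to each member of the net. We obtain a finite list of flows on $\mathbb R^D$, independent of $f$, one of which has a density $p_0\ge\bar f+\kappa/4$ on $Q'$. Use this flow for the first $D$ components of $T$. For $d=1$, put $p_0=1$.

The function $q=f/p_0$ satisfies $\|q\|_{W^{d+1,1}}\le C$ and $\int_0^1q(z,t)\,dt\le1-2\beta_0$, for a constant $\beta_0\in(0,1/2)$. Let $\Psi=\Phi\circ\sigma^{-1}$ and $\beta=\Psi^{-1}(\beta_0)$, and define

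$$
U(z,t)=\beta_0+\int_0^tq(z,u)\,du,\qquad H=\Psi^{-1}(U),\qquad h=\partial_tH=q\,(\Psi^{-1})'(U).
$$

Then $H(z,0)=\beta$, $H\le1-\beta$ and $h\ge0$.

We also have $\|h\|_{W^{d+1,1}}\le C$. Indeed, $q$ and $U$ are bounded in $W^{d+1,1}$, so their derivatives of order $j\le d+1$ are bounded in $L^{(d+1)/j}$. By Hölder's inequality, every product of such derivatives of total order at most $d+1$ is bounded in $L^1$. The chain rule gives the claim.

It is now enough to find $F(z,t)=\sum_iw_i(z)\sigma(a_it+b_i)$, with a conditional network of size $O(K)$, such that

$$
|F-H|+|\partial_tF-h|\le C\epsilon\quad\text{on }Q. \tag{6}
$$

For if the last component of $T$ is $\sigma^{-1}(F)$, then $p_T=p_0\Psi'(F)\partial_tF$, whereas $f=p_0\Psi'(H)h$. The function $\Psi'$ is Lipschitz on $[\beta/2,1-\beta/2]$, so (6) gives $\|p_T-f\|_Q\le C\epsilon$.

#### Positive logistic mixtures

Let $k_a(u)=a\sigma'(au)=a/\{4\cosh^2(au/2)\}$ and $\Lambda(u)=(1-|u|)_+$. The next proof combines the classical inversion of the logistic convolution (Hirschman and Widder, 1955) with moment matching, which Ghosal and van der Vaart (2001) used for normal mixtures.

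**Lemma A.2.** *For $0<\delta\le1/2$, there is a positive linear combination $\Lambda^\delta$ of $O(\log^3(1/\delta))$ translates of kernels $k_a$ such that $|\Lambda^\delta(u)-\Lambda(u)|\le\delta e^{-|u|}$ on $\mathbb R$.*

*Proof.* Fix an integer $n\ge2$. Let $r(u)$ be the distance from $u$ to $\{-1,0,1\}$, and let $a_j=n2^j$. Put $s_j=\mathbf 1_{\{r\ge2^{-j}\}}*k_{a_j}$ for $0\le j<n$, and $s_n=1$. The functions $\varphi_j=s_j\prod_{i<j}(1-s_i)$, $0\le j\le n$, are nonnegative and sum to one. Define $G_j=\varphi_j\cdot(\Lambda*k_{a_j})$.

We repeatedly use $\int_{|u|\ge s}k_a\le2e^{-as}$. Let $j<n$. If $r(u)<2^{-j-1}$, then $\varphi_j(u)\le2e^{-n/2}$. Otherwise $\Lambda$ is affine within distance $2^{-j-1}$ of $u$, and symmetry of the kernel gives $|\Lambda*k_{a_j}-\Lambda|(u)\le2e^{-n/2}$. Also $|\Lambda*k_{a_n}-\Lambda|\le C/a_n$. Hence $|\sum_jG_j-\Lambda|\le Cne^{-n/2}$.

We next write $G_j$ as a positive mixture. Put $a=6a_j$ and consider the strip $\{u+\mathrm iy:|y|\le\pi/a\}$. For $i\le j$, the formula for the kernel gives

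$$
|\arg k_{a_i}(u+\mathrm iy)|\le a_i|y|,\qquad|k_{a_i}(u+\mathrm iy)|\le2k_{a_i}(u).
$$

Every nonconstant factor of $G_j$ is the convolution of some $k_{a_i}$ with a function taking values in $[0,1]$. The slopes of these factors sum to at most $3a_j$. Thus $G_j$ is analytic on the strip, decays exponentially along it, and has nonnegative real part there. By conjugate symmetry,

$$
g_j(u)=\frac a{2\pi}\int_{-\pi/a}^{\pi/a}G_j(u+\mathrm iy)\,dy\ge0.
$$

Shifting the contour in the Fourier transform gives $\hat g_j(\xi)=\hat G_j(\xi)\sinh(\pi\xi/a)/(\pi\xi/a)$. Since $\hat k_a(\xi)=(\pi\xi/a)/\sinh(\pi\xi/a)$, we obtain $G_j=g_j*k_a$. In particular $\int g_j=\int G_j\le1$.

The mass of $G_j$ on $\{r\ge2^{2-j}\}$ is at most $2e^{-n}$. For $j\ge1$ this follows from the factor $1-s_{j-1}$, and for $j=0$ from the factor $\Lambda*k_n$. A kernel $k_a$ centered in $\{r>2^{3-j}\}$ has at least half its mass in $\{r\ge2^{2-j}\}$. So $g_j$ has mass at most $4e^{-n}$ on $\{r>2^{3-j}\}$. Discarding this part changes $g_j*k_a$ by at most $ae^{-n}\le6n(2/e)^n$.

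Divide $\{r\le2^{3-j}\}$ into $O(n)$ intervals of length at most $1/a$. On each, Carathéodory's theorem replaces $g_j(u)\,du$ by a positive measure with at most $n$ atoms and the same moments of order below $n$. The kernel $k_1$ is analytic and bounded on $|y|\le2$, so $|k_1^{(n)}|\le Cn!\,2^{-n}$ on $\mathbb R$. Taylor expansion about the midpoints shows that the replacements change the convolution by at most $Ca4^{-n}\le Cn2^{-n}$ in total.

Summing over $j$ gives a positive combination of $O(n^3)$ kernels with uniform error $Ce^{-cn}$. Its slopes are at least one, and its centers $u_0$ lie in $[-9,9]$. For $u\ge9$ we have $k_a(u-u_0)\le4e^{9-u}k_a(9-u_0)$, and the combination is at most $Ce^{-cn}$ at $u=9$. The case $u\le-9$ is symmetric. The error is therefore at most $Ce^{-cn}e^{-|u|}$ everywhere. Take $n$ of order $\log(1/\delta)$. ∎

#### Programs

A *program* of length $n$ is a fixed sequence of $n$ operations on real numbers. Each operation is a real constant, a sum, a difference, a product, or a comparison $u\mapsto\mathbf 1\{u\ge0\}$. Choosing between two numbers according to a comparison takes $O(1)$ operations. The digits of a $B$-bit integer are extracted in $O(B)$ operations, by successive comparison and subtraction.

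We first build a program, and convert it to a network at the end. Storing many bits in one constant is the bit-extraction method of Koiran and Sontag (1997) and Bartlett et al. (1998), applied to approximation by Yarotsky (2018). Part (ii) below is a many-output variant of the sparse encoding of Siegel (2023). Dyadic cubes of level $i$ have side $2^{-i}$, and their faces are assigned so that they partition $Q'$.

**Lemma A.3.** *(i) Let $B,\delta>0$. A program of length $O(\log(2+B/\delta))$ maps each $y\in[0,B]$ to a pair $(Y,\log Y)$ with $y<Y\le y+\delta$.*

*(ii) Let each of $E_1,\dots,E_B\subseteq Q'$ be a disjoint union of dyadic cubes of level at most $I$, where $I\ge1$. Suppose that at most $n\ge1$ cubes are used in total, counted with multiplicity. A program of length $O(B+\sqrt n\,I(I+\log B))$ maps $z\in Q'$ to $(\mathbf 1_{E_j}(z))_{j\le B}$.*

*Proof.* (i) Put $\gamma=1+\delta/(B+\delta)$. Let $k$ be the largest integer with $Y=\delta\gamma^k\le y+\delta$. Then $y+\delta<\gamma Y\le Y+\delta$, and $0\le k\le(1+B/\delta)^2$. Determine the binary digits of $k$ from the highest down, by trial multiplication with the constants $\gamma^{2^i}$. Finally compute $\log Y=\log\delta+k\log\gamma$.

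(ii) It suffices to compute $Z=\sum_j2^{j-1}\mathbf 1_{E_j}(z)$ and extract its digits. For each level $i\le I$, bisection finds the integer address $k_i$ of the cube containing $z$ in $O(I)$ operations. List the pairs $(a,j)$ for which the level-$i$ cube with address $a$ is used in $E_j$, in increasing order of $a$. Let $A_i(k)$ be the sum of $2^{j-1}$ over the listed pairs with $a\le k$. Then

$$
Z=\sum_{i\le I}\{A_i(k_i)-A_i(k_i-1)\}.
$$

To evaluate $A_i(k)$, cut the list into $O(\sqrt n)$ blocks of $\lceil\sqrt n\rceil$ pairs, padding the last block with addresses out of range. For each block store two constants. One is the sum of $2^{j-1}$ over all earlier blocks, and the other is an integer whose digits list the pairs in the block.

With $O(\sqrt n)$ operations, select the constants of the last block whose first address is at most $k$, or of the first block if there is none. Unpack this block, and add $2^{j-1}$ to the stored sum for each pair with $a\le k$. The number $2^{j-1}$ is obtained from the digits of $j-1$ with $O(1+\log B)$ operations. Each evaluation therefore takes $O(\sqrt n(I+\log B))$ operations. ∎

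#### A common set of hat functions

Let $l_0$ be the least nonnegative integer with $2^{-l_0}(1+\sup h)\le\beta$, so that $l_0=O(1)$. A *node* is a pair $v=(l,t_v)$ with level $l\ge l_0$ and $t_v\in2^{-l}\mathbb Z\cap[0,1]$. Nodes of level $l_0$ are *base nodes*. Any other node has *parents* $v^-$ and $v^+$, the nearest nodes of level $l-1$ on its left and right. They coincide when $t_v\in2^{1-l}\mathbb Z$. Put

$$
\Lambda_v(u)=\Lambda(2^l(u-t_v)),\qquad e_v(u)=\exp(-2^l|u-t_v|)\ge\Lambda_v(u).
$$

For an array $r=(r_v)$, let $(\mathcal Dr)_v=r_v$ at base nodes, and $(\mathcal Dr)_v=r_v-\frac12(r_{v^-}+r_{v^+})$ elsewhere. Induction on $l$ gives

$$
\sum_{\text{level}(v)\le l}(\mathcal Dr)_v\Lambda_v=\sum_{\text{level}(v)=l}r_v\Lambda_v\quad\text{on }[0,1]. \tag{7}
$$

Let $c_v(z)$ be the result of applying $\mathcal D$ to the array $h(z,t_v)$. These are the Faber–Schauder coefficients of $h(z,\cdot)$.

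Put $\nu(t)=1+\|\partial_t^2h(\cdot,t)\|_{W^{D,1}(Q')}$, where the norm is an absolute value if $D=0$. Then $\int_0^1\nu\le C$. We measure the importance of a node, independently of $z$, by

$$
\rho_v=\rho(l,t_v),\qquad\rho(l,u)=\frac{2^{-l}}\epsilon\int_0^1\frac{\nu(t)\,dt}{\max\{1,2^l|t-u|\}^2}.
$$

Base nodes have $\rho_v\ge c/\epsilon$. At any other node, $c_v(z)$ is either zero or $-\frac12\int(2^{-l}-|t-t_v|)_+\partial_t^2h(z,t)\,dt$. For such nodes,

$$
\sup|c_v|\le\|c_v\|_{W^{D,1}}\le\epsilon\rho_v/2,\qquad2\rho_v\le\rho_{v^\pm}\le18\rho_v. \tag{8}
$$

The second statement holds because $\max\{1,|s|\}/\max\{1,|s+\xi|/2\}\in[1,3]$ when $|\xi|\le1$. For all nodes, the fundamental theorem of calculus in $t$ also gives $\|c_v\|_{W^{D+1,1}}\le C$.

Let $\mathcal A=\{v:\rho_v>1\}$ and $\mathcal A^*=\{v:\rho_v>1/18\}$. Both sets contain the base nodes and the parents of their members. The sum of $\rho_v$ over level $l$ is at most $C2^{-l}K^2$. Hence nodes in $\mathcal A^*$ have level $O(\ell)$, and for every $R>0$,

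$$
\#\{v:\rho_v>R\}\le\sum_l\min\{2^{l+1},C2^{-l}K^2/R\}\le CKR^{-1/2}. \tag{9}
$$

Summing over dyadic ranges of $\rho_v$ gives

$$
\sum_{v\in\mathcal A^*}\log^3(2+\rho_v)\le CK. \tag{10}
$$

We shall also need the following bound, in which $\chi(\rho)=\min\{\rho,1/\rho\}$:

$$
\sum_v\chi(\rho_v)e_v(u)\le Ce^{-\operatorname{dist}(u,[0,1])},\qquad u\in\mathbb R. \tag{11}
$$

To prove it, first let $u\in[0,1]$. The numbers $\rho_v$ and $\rho(l,u)$ differ by a factor of at most $(1+2^l|u-t_v|)^2$. So level $l$ contributes at most $C\chi(\rho(l,u))$. Since $\rho(l+1,u)\le\rho(l,u)/2$, we have $\sum_l\chi(\rho(l,u))\le4$. For other $u$, compare $e_v(u)$ with its value at the nearest end of $[0,1]$.

**Lemma A.4.** *A program of length $O(K)$ maps $z\in Q'$ to numbers $\tilde c_v$, $v\in\mathcal A$, with*

$$
|\tilde c_v-c_v(z)|\le\tfrac12\epsilon\max\{\rho_v^{-1},\ell^{-2}\}.
$$

*Proof.* For $d=1$ the coefficients are constants, and (9) suffices. Let $d\ge2$ and $\delta=\epsilon/(8\ell^2)$.

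For each $v\in\mathcal A$ we subdivide $Q'$ adaptively, in the manner of Birman and Solomyak (1967). A dyadic cube is split whenever no polynomial of degree at most $D$ is within $\delta$ of $c_v$ on it. By (5) and the two Sobolev bounds on $c_v$, the number of cubes split at level $i$ is at most

$$
\min\{2^{iD},\,C\epsilon\rho_v/\delta,\,C2^{-i}/\delta\}.
$$

The process stops after $O(\ell)$ levels. Since $\min\{2^{iD},2^{-i}/\delta\}\le\delta^{-D/d}$, the final partition has at most $C\ell^3\min\{\rho_v,K^{2D/d}\}$ cubes. On each cube choose a polynomial within $\delta$ of $c_v$. We encode these polynomials in one of two ways.

*Case $\rho_v>\ell^2$.* Each polynomial is bounded by $C$ on a cube of side at least $K^{-C}$, so its coefficients in the monomials $z^\alpha$ are at most $K^{O(1)}$. Round them to multiples of $c\delta$, with $c$ so small that the polynomial changes by at most $\delta$ on $Q'$. The result is described by $O(\ell)$ bits. By (9), there are $O(K/\ell)$ nodes of this kind.

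*Case $\rho_v\le\ell^2$.* Each polynomial is bounded by $C\ell^4\delta$ on its cube. By Markov's polynomial inequality, the cube can be divided into $O(\ell^{4D})$ equal dyadic cubes, on each of which the polynomial is within $\delta$ of a constant. Round this constant to the nearest multiple of $\epsilon/(2\rho_v)$. The total error is at most $2\delta+\epsilon/(4\rho_v)\le\epsilon/(2\rho_v)$. The multiplier is an integer of size $O(\rho_v^2)$, described by $O(\log(2+\rho_v))$ bits.

By (10), the numbers $\tilde c_v$ are determined by $z$ and a string of $O(K)$ bits in a fixed format. They can be computed from these data with $O(K)$ operations. As a function of $z$, each bit is the indicator of a disjoint union of dyadic cubes of level $O(\ell)$. By (9), the total number of cubes is at most

$$
\ell^{O(1)}\sum_{v\in\mathcal A}\min\{\rho_v,K^{2D/d}\}\le\ell^{O(1)}\int_0^{K^{2D/d}}KR^{-1/2}\,dR\le\ell^{O(1)}K^{2-1/d}.
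$$

Lemma A.3(ii) therefore computes the whole string with $O(K+\ell^{O(1)}K^{1-1/(2d)})=O(K)$ operations. ∎

The next lemma makes the coefficients nonnegative. It does not require a positive lower bound on $h$.

**Lemma A.5.** *A program of length $O(K)$ maps $z\in Q'$ to numbers $y_v$, $v\in\mathcal A^*$, such that*

$$
0\le y_v\le C\epsilon\rho_v^2,\qquad\Big|\sum_{v\in\mathcal A^*}y_v\Lambda_v(t)-h(z,t)\Big|\le C\epsilon\quad(0\le t\le1).
$$

*Proof.* Take $\tilde c_v$ from Lemma A.4, and put $\tilde c_v=0$ outside $\mathcal A$. The hats of one level sum to one on $[0,1]$, and $\mathcal A$ has $O(\ell)$ levels. Together with (8) and (11), this gives

$$
\sum_v|\tilde c_v-c_v(z)|\Lambda_v\le C_0\epsilon\quad\text{on }[0,1].
$$

Define $\tilde h_v=\tilde c_v+C_0\epsilon$ at base nodes, and $\tilde h_v=\tilde c_v+\frac12(\tilde h_{v^-}+\tilde h_{v^+})$ at all other nodes. By (7),

$$
0\le\tilde h_v-h(z,t_v)\le2C_0\epsilon. \tag{12}
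$$

In particular $\tilde h_v\ge0$. Now set

$$
\tau_v=\epsilon\rho_v^2\,\mathbf 1\{v\in\mathcal A\},\qquad r_v=(\tilde h_v-\tau_v)_+,\qquad y=\mathcal Dr.
$$

At base nodes, $0\le y_v\le C\le C'\epsilon\rho_v^2$. At any other node,

$$
\tau_v+|\tilde c_v|\le\tfrac12\min\{\tau_{v^-},\tau_{v^+}\}.
$$

Indeed, the left side is zero outside $\mathcal A$. Inside $\mathcal A$ it is at most $2\epsilon\rho_v^2$, while $\tau_{v^\pm}\ge4\epsilon\rho_v^2$ by (8).

If $r_{v^-}=r_{v^+}=0$, then $y_v=r_v\ge0$. Otherwise one parent has $r=\tilde h-\tau$ and the other has $r\le\tilde h$. In that case

$$
\tfrac12(r_{v^-}+r_{v^+})\le\tilde h_v-\tilde c_v-\tfrac12\min\{\tau_{v^-},\tau_{v^+}\}\le\tilde h_v-\tau_v\le r_v,
$$

so again $y_v\ge0$.

In the other direction, $\tilde h-\tau\le r\le\tilde h$ gives $y_v\le\tilde c_v+\frac12(\tau_{v^-}+\tau_{v^+})$. By (8), the right side is at most $C\epsilon\rho_v^2$, and it vanishes outside $\mathcal A^*$.

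At all sufficiently high levels, $r_v=\tilde h_v$. Letting $l\to\infty$ in (7) and using (12) proves the error bound. Only nodes in $\mathcal A^*$ enter the computation, and each takes $O(1)$ operations. ∎

#### The mixture at a given point

**Lemma A.6.** *There are $O(K)$ pairs $(a_i,b_i)$, independent of $z$, and a program of length $O(K)$ with the following property. It maps $z\in Q'$ to numbers $\alpha_i$ whose mixture $F$, with weights as in (1), satisfies (6) at $z$ for all $t\in[0,1]$.*

*Proof.* Apply Lemma A.3(i) to each $y_v$, $v\in\mathcal A^*$, with tolerance $\epsilon/\rho_v$, to obtain $Y_v$ and $\log Y_v$. Put $\delta_v=(2+\rho_v)^{-3}$, and define on $\mathbb R$

$$
g_0=\sum_{v\in\mathcal A^*}y_v\Lambda_v,\qquad g(u)=\sum_{v=(l,t_v)\in\mathcal A^*}Y_v\Lambda^{\delta_v}(2^l(u-t_v)).
$$

By Lemma A.2 and (10), $g$ is a positive combination of $O(K)$ fixed logistic densities. Each coefficient is a constant times some $Y_v$. By (10) again, all their logarithms are obtained in $O(K)$ operations.

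The terms of $g$ and $g_0$ indexed by $v$ differ by at most $(\epsilon/\rho_v+Y_v\delta_v)e_v\le C\epsilon\chi(\rho_v)e_v$. By (11), $g-g_0$ is $O(\epsilon)$ both uniformly and in $L^1(\mathbb R)$.

It remains to normalize. Only hats centered at $0$ extend to the left of $0$. So $g_0$ has mass at most $2^{-l_0-1}g_0(0)\le\beta/2$ there, and likewise to the right of $1$. Let $G(t)=\int_{-\infty}^tg$, and put

$$
w_-=\beta-G(0),\qquad w_+=1-\beta-\{G(\infty)-G(0)\}.
$$

Since $\int_0^1h(z,t)\,dt\le1-2\beta$, both numbers lie in $[\beta/2-C\epsilon,1]$, and so are positive. Moreover $w_-+G(\infty)+w_+=1$. With $b=1+\log(1/\epsilon)$, the mixture

$$
w_-\sigma(t+b)+G(t)+w_+\sigma(t-b)
$$

equals $\beta+\int_0^tg+O(\epsilon)$ on $[0,1]$, and its derivative is $g+O(\epsilon)$. It therefore satisfies (6).

The numbers $w_\pm$ are fixed affine functions of the $Y_v$, and take $O(K)$ operations. Lemma A.3(i) supplies their logarithms after changing them by at most $\epsilon$. The normalization in (1) then divides by $1+O(\epsilon)$, which preserves (6). ∎

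#### Conversion to a sigmoid network

For $d=1$ the numbers $\alpha_i$ are constants, and the proof is complete. For $d\ge2$ we use a standard simulation (compare Koiran and Sontag, 1997).

**Lemma A.7.** *Consider a program of length $n$ on a bounded set $\Omega$. Suppose that, for some $\gamma>0$, no comparison has an argument in $(-\gamma,0)$ when the input is in $\Omega$. Then sigmoid networks of size $O(n)$ approximate its outputs uniformly on $\Omega$, to any accuracy. Each output is an affine function of $O(1)$ units.*

*Proof.* As $s\downarrow0$, uniformly for bounded $u$,

$$
\frac{4\sigma(su)-2}s\to u,\qquad\frac{\sigma(1+su)+\sigma(1-su)-2\sigma(1)}{s^2\sigma''(1)}\to u^2.
$$

Use the first expression for sums and differences. Use the second, with $4uu'=(u+u')^2-(u-u')^2$, for products. Replace each comparison by $\sigma((u+\gamma/2)/s)$.

Every value is then an affine function of at most four units, so every operation needs $O(1)$ parameters. The values of the program are bounded on $\Omega$. Uniform convergence follows by induction over the operations. ∎

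To meet the hypothesis of this lemma, we round $z$ on several shifted grids, a familiar device in network approximation (Yarotsky, 2018; Lu et al., 2021). Let $I=\lceil\log_2(1/\epsilon)\rceil$ and $\omega(u)=\cos(2\pi2^Iu)$. For $\xi\in\{-1,1\}^D$ put

$$
\Omega_\xi=\{z\in Q':\xi_k\omega(z_k)\ge-1/2\text{ for all }k\}.
$$

On $\Omega_\xi$, the number $2^Iz_k$ is within $1/3$ of an integer if $\xi_k=1$, and within $1/3$ of a half-integer if $\xi_k=-1$. Binary search finds this integer or half-integer in $O(I)$ operations, using comparisons whose arguments have absolute value at least $1/6$. This rounds $z$ to a point of $Q'$ at distance $O(\epsilon)$. Run the program of Lemma A.6 at the rounded point. Its comparisons see only finitely many values, so Lemma A.7 applies to the combined program.

Since $H$ and $h$ are uniformly Lipschitz, we obtain a network of size $O(K)$, with outputs $\alpha_{\xi i}(z)$, whose mixture $F_\xi$ satisfies (6) for $z\in\Omega_\xi$. Fix these $2^D$ networks.

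To select among them, let $s_\xi(z)=\sum_k\xi_k\omega(z_k)$. A network of size $O(I)$ computes a function $\hat s_\xi$ within $1/4$ of $s_\xi$ on $Q'$. To see this, approximate $\cos(2\pi u)$ on $[0,1]$ within $5^{-I}/(8D)$ by a Taylor polynomial of degree $O(I)$. Then apply $I$ times the map $x\mapsto2x^2-1$, which is $5$-Lipschitz on $[-9/8,9/8]$. This approximates $\omega$ within $1/(8D)$ without any comparison, and Lemma A.7 applies.

If $z\notin\Omega_\xi$, changing one sign of $\xi$ increases $s_\xi(z)$ by more than one. Hence $\hat s_{\xi'}(z)\ge\hat s_\xi(z)+1/2$ for some $\xi'$.

Finally, form one mixture from the components of all the $F_\xi$, using the outputs $\alpha_{\xi i}(z)+A\hat s_\xi(z)$, where $A>0$. The conditional network has size $O(K)$, whatever the value of $A$. The mixture is a convex combination

$$
F=\sum_\xi W_\xi(z)F_\xi,\qquad W_\xi(z)\propto e^{A\hat s_\xi(z)}\sum_ie^{\alpha_{\xi i}(z)}.
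$$

The fixed functions $\alpha_{\xi i}$, $F_\xi$ and $\partial_tF_\xi$ are bounded on $Q$. As $A\to\infty$, each $W_\xi$ therefore tends to zero uniformly on $Q'\setminus\Omega_\xi$. For large $A$, the terms with $z\notin\Omega_\xi$ contribute at most $\epsilon$ to the error in (6), and the other terms contribute $O(\epsilon)$. This proves (6), and with it Theorem 3.1(a). ∎

### A.4. Proof of Corollary 3.1

Let $\mathcal K\subset\mathcal X$ be compact. Choose a continuous $\zeta:\mathcal X\to[0,1]$ with compact support that equals one on $\mathcal K$. For small $\kappa$, a fine mollification of $(1-\kappa)\zeta\tilde\lambda$ is smooth and nonnegative, has mass at most $1-\kappa$, and is as close as desired to $\tilde\lambda$ on $\mathcal K$.

Apply Theorem 3.1(a) to this function on a cube containing $\mathcal K$. Rescaling the cube preserves the form (1), because the slopes $a_i$ and offsets $b_i$ in our construction are constants. The value $p_T(x)$ is a continuous function of $x$ and of the outputs of the conditional networks. These networks can therefore be replaced by sufficiently close members of the given class.

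Exhausting $\mathcal X$ by compact sets gives locally uniform convergence. Since $\int_{\mathcal X}p_{T_i}\le1=\int_{\mathcal X}\tilde\lambda$, convergence in $L^1(\mathcal X)$ follows from the lemmas of Fatou and Scheffé. ∎
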